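# Non-Linear and Non-Integrable Functionals in Second Order Non-Parametric Estimation

Claude

*Autonomous unpublished manuscript*

## Summary

We study how much arbitrary estimators can reduce the $n^{-2}$ term in the quadratic risk of a smooth function of U-statistics. The sample space is compact, the kernels are continuous, and the model is any weakly locally compact set of distributions. Our criterion compares the proposed reduction with the Fisher information of priors along the gradient flows of the functional.

The criterion is always sufficient. It is necessary up to an explicit term, which measures the part of the second derivative not reached by the gradients and their Lie brackets. It is therefore exact when this term vanishes. It is also exact in open models when the flows commute.

For a scalar functional in an open model, the best constant reduction is $4\pi^2/(Ln)^2$, where $L$ is the longest time that a gradient line stays in the model. With no restriction on the distribution, the sample mean and any non-trivial U-statistic measuring dispersion are each second order admissible, but the pair is not.

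## 1. Introduction

The first order theory of differentiable functionals is settled by the non-parametric information bound of Koshevnik and Levit (1976). Levit (1990) asked how far an estimator attaining that bound can be improved at the next order. He treated scalar functionals under approximate forms of two hypotheses: the functional is *linear*, and the model is *integrable*, meaning that it contains the associated exponential families. For the mean, under various tail conditions, he found improvements of larger order than $n^{-2}$.

This leaves three questions. Is integrability the only obstacle to such improvements? What is the exact second order bound when the functional is not linear? And what happens with several functionals, whose gradients need not be tangent to any finite dimensional family?

Theorem 3.1 addresses these questions for smooth functions of U-statistics with continuous kernels on a compact sample space, under quadratic loss. The model need not be convex, dominated or smoothly parametrized, and the competing estimators are unrestricted. Its main consequences are as follows.

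* For a scalar functional, gradient lines take the place of exponential families. In a closed model, a uniform improvement of larger order than $n^{-2}$ exists if and only if the model contains no arc of a gradient line. In an open model, all attainable second order risks are described by a Sturm–Liouville inequality along these lines.
* For a vector functional, non-integrability can itself make the bound exact. If the gradients and their Lie brackets span the range of the second derivative, our criterion is necessary and sufficient in every model. This covers the mean of a real observation estimated together with any quadratic functionals.
* Stein's phenomenon occurs in dimension two in the unrestricted model, for instance for the mean together with the variance or Gini's mean difference. It cannot occur there when the two flows commute.

The link between second order risk and elliptic operators was developed for parametric families by Levit (1980, 1985) and Bickel (1981); see also Ghosh and Sinha (1981). The link between admissibility and recurrence is due to Brown (1971). Berger (1980) found a two-dimensional Stein effect for gamma scale parameters. Exact second order terms are known in particular non-parametric, semiparametric and finite population problems (Golubev and Levit, 1996; Dalalyan, Golubev and Tsybakov, 2006; Sudijono, Dobriban and Tchetgen Tchetgen, 2026). The general higher order efficiency bounds known to us impose unbiasedness or regularity conditions on the estimators (Pfanzagl, 1985; Robins et al., 2008; Hirukawa, Taniguchi and Hallin, 2026).

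Several of our tools are borrowed. Gradient lines are the universal least favorable submodels of van der Laan and Gruber (2016). Information along a vector field comes from the theory of differentiable measures (Bogachev, 2010), and our integration by parts is that of the van Trees inequality (Gill and Levit, 1995). Passing regularity from flows to their brackets is an idea of Hörmander (1967). Lemma 3.1 is a second order relative of the almost everywhere convolution theorem (van der Vaart, 1998, Ch. 8).

We do not determine the rate of improvement when it exceeds $n^{-2}$.

## 2. Definitions and Preliminary Facts

Let $\mathcal X$ be a compact metric space, $C=C(\mathcal X)$, and $\mathcal P$ the set of all distributions on $\mathcal X$ with the weak topology. A *model* is a non-empty locally compact subset $\mathcal F\subset\mathcal P$. Open sets and closed sets both qualify. We observe an independent sample $X_1,\dots,X_n$ from $F\in\mathcal F$, with empirical distribution $F_n$.

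A *polynomial* is a functional $\int K\,dF^m$ with a continuous kernel $K$. The functional to be estimated is
$$\Psi(F)=g(P(F))\in R^k,$$
where $P$ is a vector of $d$ polynomials and $g\in C^\infty(R^d,R^k)$.

Let $U_n$ be the U-statistic for $P$. Hoeffding's decomposition (Serfling, 1980, Ch. 5) gives
$$U_n-P(F)=n^{-1}\sum_i\alpha_F(X_i)+n^{-2}\sum_{i<j}\beta_F(X_i,X_j)+O(n^{-3/2})$$
in every $L^s$, $s<\infty$, uniformly in $F$. Both kernels are bounded and have $F$-mean zero in each argument. With the derivatives of $g$ taken at $P(F)$, put
$$\psi_F=g'\alpha_F,\qquad H_F(x,y)=g'\beta_F(x,y)+g''(\alpha_F(x),\alpha_F(y)),\qquad b(F)=\tfrac12\int g''(\alpha_F,\alpha_F)\,dF .$$
Thus $\psi_F=(\psi_F^1,\dots,\psi_F^k)$ and $H_F$ are the first and second order influence functions.

The reference estimator is $\hat\Psi_n=g(U_n)-b(F_n)/n$. For polynomial $\Psi$ we take $g$ to be the identity, so that $\hat\Psi_n=U_n$. Taylor's formula gives
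$$n(\hat\Psi_n-\Psi(F))=S_n+Q_n(H_F)+\rho_n,\qquad \sup_F E_F|\rho_n|^2\to0, \tag{2.1}$$
where
$$S_n=\sum_i\psi_F(X_i),\qquad Q_n(H)=n^{-1}\sum_{i<j}H(X_i,X_j).$$

Any estimator can be written as $\Psi_n=\hat\Psi_n+h_n/n$. Let $R_n(\Psi_n,F)=E_F|\Psi_n-\Psi(F)|^2$. The *gain* of $\Psi_n$ is
$$\Delta_n(F)=n^2\big(R_n(\hat\Psi_n,F)-R_n(\Psi_n,F)\big)=-E_F\big[|h_n|^2+2h_n\cdot(S_n+Q_n(H_F)+\rho_n)\big]. \tag{2.2}$$

**Definition 1.** A continuous function $r$ on $\mathcal F$ is *attainable* if some sequence of estimators satisfies $\Delta_n\ge r+o(1)$ uniformly on compact subsets of $\mathcal F$. The estimator $\hat\Psi_n$ is *second order admissible* if no $r\ge0$ other than zero is attainable.

For $u\in C$ let $F^u$ be the distribution proportional to $e^uF$. For fixed $F$,
$$A_i(u)=\psi^i_{F^u}$$
is a smooth vector field on the Banach space $C$, bounded together with its first derivative. It therefore has a complete flow $\varphi^i_t$. The *gradient flow* of the $i$th component of $\Psi$ is
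$$\Phi^i_tF=F^{\varphi^i_t(0)}.$$
At each of its points, the score of this curve is the $i$th influence function.

Write $p\in C^1$ if $p$ is a real function on $\mathcal P$ and there is a continuous $p'$ on $\mathcal P\times\mathcal X$ such that
$$p(G)-p(F)=\int_0^1\!\!\int p'(F+t(G-F),x)\,d(G-F)(x)\,dt .$$
Polynomials, and continuously differentiable functions of them, belong to $C^1$. Put
$$D_ip(F)=\frac d{dt}p(\Phi^i_tF)\Big|_{t=0}=\int p'(F,x)\psi_F^i(x)\,dF(x).$$
For $p=(p_1,\dots,p_k)\in(C^1)^k$ put
$$\mathcal Lp=-2\sum_iD_ip_i-|p|^2 .$$

**Lemma 2.1.** a) $\Phi^i_tF$ is continuous in $(t,F)$, and $p\in C^1$ implies $p\circ\Phi^i_t\in C^1$.

b) For $p\in(C^1)^k$, the gain of $\hat\Psi_n+p(F_n)/n$ tends to $\mathcal Lp$ uniformly on $\mathcal P$.

*Proof.* a) The function $A(u,F)=\psi^i_{F^u}$ is built from derivatives of $g$ and integrals of continuous kernels against $e^uF/\int e^udF$. It is smooth in the norms of $u$ and of the signed measure $F$ wherever $\int e^udF>0$. Hence $u_t=\varphi^i_t(0)$ is differentiable in $F$. Its derivative $w_t$ in a direction $\mu$ solves
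$$\dot w_t=\partial_uA(u_t,F)w_t+\int\partial_FA(u_t,F)\delta_x\,d\mu(x),\qquad w_0=0 .$$

A continuous kernel, integrated in some of its arguments, depends continuously in the supremum norm on $F\in\mathcal P$. So $A$, $\partial_uA\,w$ and $\partial_FA\,\delta_x$ are jointly continuous in $(u,w,F,x)$. By Gronwall's inequality, $u_t$ and the solution $w_t$ for $\mu=\delta_x$ are continuous in $(t,F,x)$.

It follows that, for $f\in C$, the derivative of $\int f\,dF^{u_t}$ in direction $\mu$ is the $\mu$-integral of a function jointly continuous in $(f,F,x)$. The chain rule, with $f=p'(\Phi_t^iF,\cdot)$, proves a).

b) Uniformly in $F$ we have $F_n\to F$ in probability, and hence $p(F_n)\to p(F)$ in $L^2$. Since $Q_n(H_F)$ is centered and bounded in $L^2$, its contribution to (2.2) tends to zero. So does that of $\rho_n$.

Obtain $F_n^*$ from $F_n$ by replacing $X_1$ with an independent copy $X_0$. By symmetry,
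$$E_F\,p_i(F_n)S_n^i=E_F\big[\psi^i_F(X_1)\,n\big(p_i(F_n)-p_i(F_n^*)\big)\big].$$
The factor $n(p_i(F_n)-p_i(F_n^*))$ is bounded. It differs from $p_i'(F,X_1)-p_i'(F,X_0)$ by a term tending to zero in probability, uniformly in $F$. The expectation therefore tends uniformly to $D_ip_i(F)$. ∎

**Definition 2.** A *prior* is a probability measure $\lambda$ on $\mathcal P$ whose support is a compact subset of $\mathcal F$. Its *information along the gradients* is
$$I(\lambda)=\sup_{p\in(C^1)^k}\int\mathcal Lp\,d\lambda .$$

Polynomials are dense in $C(\mathcal P)$. Thus, if $I(\lambda)<\infty$, the Riesz theorem provides $\zeta\in L^2(\lambda;R^k)$ with
$$\int D_ip\,d\lambda=\int p\,\zeta_i\,d\lambda\quad(p\in C^1),\qquad I(\lambda)=\int|\zeta|^2d\lambda . \tag{2.3}$$

Finally, let $B$ range over $A_1,\dots,A_k$ and all their iterated Lie brackets. Each $B(0)$ is an element of $C$ depending continuously on $F$. Let $L_0^2(F)$ be the space of centered square integrable functions, and let $\Pi_F$ project it onto the functions orthogonal to every $B(0)$. Define
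$$q(F)=\tfrac12\big\|(\Pi_F\otimes\Pi_F)H_F\big\|^2_{L^2(F\times F;R^k)} . \tag{2.4}$$
This function is bounded, and Gram–Schmidt orthogonalization shows that it is Borel.

## 3. Attainable Gains: Upper and Lower Bounds

When the flows commute, write $\Phi_c=\Phi^1_{c_1}\circ\dots\circ\Phi^k_{c_k}$ for $c\in R^k$. They commute if $k=1$. They also commute if $\Psi$ is linear, and then $\Phi_cF$ is an exponential family.

**Theorem 3.1.** Let $\Psi$ and $\mathcal F$ be as in Section 2, and let $r$ be continuous on $\mathcal F$.

a) The function $r$ is attainable if
$$\int r\,d\lambda\le I(\lambda)\qquad\text{for every prior }\lambda . \tag{3.1}$$

b) For every sequence of estimators and every prior,
$$\limsup_{n\to\infty}\int\Delta_n\,d\lambda\le I(\lambda)+\int q\,d\lambda . \tag{3.2}$$
In particular, if $q=0$ on $\mathcal F$, then $r$ is attainable if and only if (3.1) holds.

c) Suppose the flows commute. Then (3.1) is equivalent to
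$$\int r(\Phi_cF)\,v^2(c)\,dc\le4\int|\nabla v(c)|^2dc \tag{3.3}$$
for all $F\in\mathcal P$, all compact $\mathcal K\subset\mathcal F$, and all $v\in W^{1,2}(R^k)$ vanishing a.e. outside $\{c:\Phi_cF\in\mathcal K\}$. If moreover $\mathcal F$ is open, then $r$ is attainable if and only if this condition holds, whatever the value of $q$.

The difficulty in the necessity statements is the term $Q_n$ in (2.2). An irregular estimator may be correlated with it, and Example 6 shows that this can produce an additional gain. The next lemma identifies a part of $Q_n$ that no estimator can exploit.

Let $\theta$ be a random element of a compact metric space $\Theta$, and let $\theta\mapsto F_\theta$ be continuous. A bounded measurable map $\theta\mapsto\eta_\theta\in C$ is a *free direction* if, for each $s>0$, there are measurable maps $\gamma_n:\Theta\to\Theta$ such that:

1. the law of $\gamma_n\theta$ tends to that of $\theta$ in variation;
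2. almost surely, $\gamma_n\theta\to\theta$ and $F_{\gamma_n\theta}=F_\theta^{u_n}$ with $\sqrt n\,u_n\to s\eta_\theta$ in $C$.

**Lemma 3.1.** Suppose the law $\lambda$ of $F_\theta$ is a prior with $I(\lambda)<\infty$. Given countably many free directions, let $\Pi_\theta$ project $L^2_0(F_\theta)$ onto the functions orthogonal to all of them. Then, for every sequence of estimators,
$$\limsup_{n\to\infty}\int\Delta_n\,d\lambda\le I(\lambda)+\tfrac12E\big\|(\Pi_\theta\otimes\Pi_\theta)H_{F_\theta}\big\|^2 .$$

*Proof.* Throughout, $E$ refers to the joint law of $\theta$ and the sample. We may pass to a subsequence along which $\int\Delta_nd\lambda$ is bounded below and tends to its upper limit. Then $E|h_n|^2<\infty$.

*Step 1: the linear term.* If $h$ is continuous on $\mathcal X^n$, then $E_Fh$ is a polynomial and $D_iE_Fh=E_FhS_n^i$. By (2.3), $E\,hS_n^i=E\,h\zeta_i(F_\theta)$. By density this holds for every square integrable statistic $h$. Hence
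$$\int\Delta_nd\lambda=-E|h_n|^2-2E\,h_n\cdot\big(\zeta+Q_n(H_{F_\theta})+\rho_n\big). \tag{3.4}$$
In particular, $E|h_n|^2$ is bounded.

*Step 2: one free direction.* Let $\eta$ be free, $u\in C$ and $w\in C(\Theta)$. A bar denotes centering under $F_\theta$. Put
$$N_\theta=w(\theta)(\bar\eta_\theta\otimes\bar u+\bar u\otimes\bar\eta_\theta). \tag{3.5}$$
We claim that $E\,f_nQ_n(N_\theta)\to0$ for every $L^2$-bounded sequence of real statistics $f_n$.

The variables $Q_n(N_\theta)$ are bounded in $L^4$, while $\|f_n1_{|f_n|>M}\|_{4/3}=O(M^{-1/2})$ uniformly in $n$. It therefore suffices to treat uniformly bounded $f_n$. With $W(u)=n^{-1/2}\sum\bar u(X_i)$,
$$Q_n(N_\theta)=w(\theta)\big(W(\eta_\theta)W(u)-\operatorname{Cov}_{F_\theta}(\eta_\theta,u)\big)+o(1)\quad\text{in }L^2. \tag{3.6}$$

Let $m_n(G)=E_Gf_n$, and for $s,t\in[0,1]$ define
$$M_n(s,t)=E\Big[w(\theta)\,m_n\big(F_\theta^{(s\eta_\theta+tu)/\sqrt n}\big)\Big]
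=E\Big[w(\theta)f_n\frac{e^{sW(\eta_\theta)+tW(u)}}{E_{F_\theta}e^{sW(\eta_\theta)+tW(u)}}\Big].$$
The denominator is at least one, and the variables $W$ are uniformly sub-Gaussian. So the third derivatives of $M_n$ are bounded uniformly in $n$. By (3.6), the claim amounts to $\partial_s\partial_tM_n(0,0)\to0$.

By property 1, replacing $\theta$ with $\gamma_n\theta$ in the first expression for $M_n(0,t)$ changes it by $o(1)$. By property 2, the log-likelihood ratio of
$$F_{\gamma_n\theta}^{\,tu/\sqrt n}\qquad\text{and}\qquad F_\theta^{(s\eta_\theta+tu)/\sqrt n}$$
is almost surely $o(n^{-1/2})$ in the supremum norm. Their squared Hellinger distance is then $o(1/n)$, so their $n$-fold products are at variation distance $o(1)$. Also $w(\gamma_n\theta)\to w(\theta)$. Dominated convergence yields
$$M_n(s,t)-M_n(0,t)\to0 .$$
Consequently, for fixed $\delta\in(0,1)$,
$$\partial_s\partial_tM_n(0,0)=\delta^{-2}\big[M_n(\delta,\delta)-M_n(0,\delta)-M_n(\delta,0)+M_n(0,0)\big]+O(\delta)=o(1)+O(\delta).$$
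Letting $\delta\to0$ proves the claim.

*Step 3: projection.* Consider the Hilbert space of measurable symmetric kernels $N_\theta(x,y)$, centered in each argument, with squared norm $E\iint N_\theta^2\,dF_\theta dF_\theta$. On this space
$$E\,Q_n(N_\theta)^2\le\tfrac12\|N\|^2 .$$
Hence Step 2 extends to the closed span $\mathcal N$ of the kernels (3.5) formed from the given free directions.

Each element of $\mathcal N$ is almost surely annihilated by $\Pi_\theta\otimes\Pi_\theta$. A kernel orthogonal to $\mathcal N$ is almost surely orthogonal to every $\bar\eta_\theta\otimes\bar u$, with $u$ in a countable dense subset of $C$. It is therefore fixed by $\Pi_\theta\otimes\Pi_\theta$. Thus, component by component, the projection of $H_{F_\theta}$ onto $\mathcal N^\perp$ is
$$H^\perp_\theta=(\Pi_\theta\otimes\Pi_\theta)H_{F_\theta}.$$

We may now replace $H_{F_\theta}$ by $H_\theta^\perp$ in (3.4), with error $o(1)$. Completing the square gives
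$$\int\Delta_nd\lambda\le E|\zeta+Q_n(H_\theta^\perp)|^2+o(1)\le I(\lambda)+\tfrac12E\|H^\perp_\theta\|^2+o(1),$$
because $Q_n(H_\theta^\perp)$ has mean zero given $\theta$. ∎

*Proof of Theorem 3.1.* a) Let $\mathcal K\subset\mathcal F$ be compact. The integral $\int(\mathcal Lp-r)d\lambda$ is concave in $p$. It is affine and continuous on the compact convex set of priors on $\mathcal K$. The minimax theorem (Fan, 1953) gives
$$\sup_p\min_{F\in\mathcal K}(\mathcal Lp-r)(F)=\min_\lambda\Big(I(\lambda)-\int r\,d\lambda\Big)\ge0 .$$

Take increasing compact sets $\mathcal K_j\subset\mathcal F$ whose relative interiors cover $\mathcal F$. Choose $p^{(j)}$ with $\mathcal Lp^{(j)}\ge r-1/j$ on $\mathcal K_j$. By Lemma 2.1 b), the estimators $\hat\Psi_n+p^{(j_n)}(F_n)/n$ attain $r$ if $j_n\to\infty$ slowly enough.

b) Assume $I(\lambda)<\infty$. Take $\Theta=\mathcal P$ and $F_\theta=\theta$, with law $\lambda$. By Lemma 3.1 it suffices to show that each $B(0)$ is, up to sign, a free direction.

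For a polynomial $p$, Lemma 2.1 a) and (2.3) give
$$\Big|\frac d{dt}\int p\circ\Phi^i_t\,d\lambda\Big|=\Big|\int(p\circ\Phi_t^i)\,\zeta_i\,d\lambda\Big|\le\sqrt{I(\lambda)}\,\sup|p| .$$
So $\Phi^i_t$ moves $\lambda$ by at most $|t|\sqrt{I(\lambda)}$ in the variation norm. By the triangle inequality, a composition of flows moves it by at most the sum of these amounts.

Let $B$ be a bracket of length $\ell$, and let $\Gamma(t_1,\dots,t_\ell)$ be the corresponding iterated commutator of the flows $\varphi^i$. It is the identity whenever some $t_j=0$, and its mixed derivative at the origin is $\pm B$.

This standard fact (cf. Mauhart and Michor, 1992) follows by induction, also in a Banach space. If $\Gamma$ has mixed derivative $B$, then $\Gamma^{-1}\varphi^i_{-t}\Gamma\varphi^i_t$ has mixed derivative $(\varphi^i_t)^*B-B$ in the old variables. The derivative of the latter at $t=0$ is $[A_i,B]$.

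Taylor's formula now gives
$$\Gamma(\tau,\dots,\tau)(0)=\pm\tau^\ell B(0)+o(\tau^\ell).$$
Let $\gamma_n$ be the same commutator of the flows $\Phi^i$, with $\tau=(s/\sqrt n)^{1/\ell}$. This expansion gives property 2. Property 1 holds because the number of factors is fixed and $\tau\to0$.

c) *Condition (3.1) implies (3.3).* Normalize $\int v^2=1$, and let $\lambda$ be the law of $\Phi_cF$ when $c$ has density $v^2$. Commutation gives $(D_ip)(\Phi_cF)=\partial_{c_i}p(\Phi_cF)$. Integrating by parts,
$$\int\mathcal Lp\,d\lambda=\int\big(4v\,p(\Phi_cF)\cdot\nabla v-v^2|p(\Phi_cF)|^2\big)dc\le4\int|\nabla v|^2 .$$
Thus
$$I(\lambda)\le4\int|\nabla v|^2, \tag{3.7}$$
which proves the implication. The same bound holds when $F$ is random and independent of $c$.

*Condition (3.3) implies (3.1).* Let $I(\lambda)<\infty$. Draw $F$ from $\lambda$ and, independently, $c$ from $N(0,\tau^2I_k)$. Put
$$G=\Phi_{-c}F,\qquad V=\zeta(F)+c/\tau^2 .$$
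For a polynomial $p$ we have $\partial_{c_i}p(\Phi_{-c}F)=-D_i(p\circ\Phi_{-c})(F)$. Gaussian integration by parts and (2.3) give, for $\chi\in C_c^\infty(R^k)$,
$$E[\nabla\chi(c)\,p(G)]=E[\chi(c)\,V\,p(G)] .$$

Let $\nu_G$ be the conditional law of $c$ given $G$. Since $F=\Phi_cG$, the variable $V$ is a function of $(c,G)$. Using a countable dense family of test functions $\chi$, we obtain almost surely
$$\nabla\nu_G=-V\nu_G$$
in the sense of distributions.

A finite measure whose gradient is a finite measure has a density. Hence $\nu_G$ has a density $v_G^2\in W^{1,1}$, and
$$4\int|\nabla v_G|^2=E(|V|^2\mid G)<\infty .$$
Moreover, $v_G$ vanishes a.e. outside $\{c:\Phi_cG\in\operatorname{supp}\lambda\}$. Apply (3.3) to $G$ and $v_G$, and take expectations:
$$\int r\,d\lambda\le E|V|^2=I(\lambda)+k/\tau^2 .$$
Now let $\tau\to\infty$.

*Necessity in an open model.* Let $r$ be attainable. Cutting off at infinity, we need only prove (3.3) for compactly supported $v$ with $\int v^2=1$.

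Choose $u_1,u_2,\dots$ dense in the unit ball of $C$. Let $c$ have density $v^2$, and let $\xi_1,\xi_2,\dots$ be uniform on $[-1,1]$, all independent. For $\theta=(c,\xi)\in\operatorname{supp}v\times[-1,1]^{\mathbb N}$ put
$$u(\xi)=\delta\sum_j2^{-j}\xi_ju_j,\qquad F_\theta=\Phi_c\big(F^{u(\xi)}\big)=F^{\varphi_c(u(\xi))},$$
where $\varphi_c=\varphi^1_{c_1}\circ\dots\circ\varphi^k_{c_k}$. Since $\mathcal F$ is open, the law $\lambda_\delta$ of $F_\theta$ is a prior for small $\delta>0$. It satisfies (3.7).

Replacing $\xi_j$ by $\min(\xi_j+s/\sqrt n,1)$ shows that
$$\eta_\theta^j=\delta2^{-j}\varphi_c'(u(\xi))\,u_j$$
is a free direction. The derivative $\varphi_c'$ is an invertible operator on $C$, so these directions span a dense subspace. Hence $\Pi_\theta=0$, and Lemma 3.1 gives
$$\int r\,d\lambda_\delta\le4\int|\nabla v|^2 .$$
Letting $\delta\to0$ completes the proof. ∎

**Remark 3.1.** In both exact cases, the proof of a) shows that every attainable $r$ is attained by smooth bias corrections $\hat\Psi_n+p^{(j_n)}(F_n)/n$.

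## 4. Applications

We begin with scalar functionals. Let $L\in[0,\infty]$ be the supremum, over all $F$, of the lengths of time intervals on which $\Phi_tF\in\mathcal F$. Denote the best uniform gain by
$$G_n=\sup_{\Psi_n}\inf_{F\in\mathcal F}\Delta_n(F).$$

**Proposition 4.1.** Let $k=1$.

a) If $\mathcal F$ is open, a constant $\gamma$ is attainable if and only if $\gamma\le4\pi^2/L^2$.

b) If $\mathcal F$ is closed, then
$$\frac{4\pi^2}{L^2}\le\liminf G_n\le\limsup G_n\le\frac{4\pi^2}{L^2}+\sup_{\mathcal F}q .$$
In particular, $G_n\to\infty$ if $L=0$, and $G_n$ is bounded otherwise.

*Proof.* A function $v$ in (3.3) is now continuous, and each component of $\{v\ne0\}$ has length at most $L$. Wirtinger's inequality, with its extremal sine functions, shows that (3.3) holds for $r=\gamma$ exactly when $\gamma\le4\pi^2/L^2$. Part c) of the theorem gives a), and also $\inf_\lambda I(\lambda)=4\pi^2/L^2$. Parts a) and b) of the theorem then give b). ∎

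**Example 1.** Let $\mathcal X$ be finite with at least two points, and let $\Psi=\sum f_x^2$ be the collision probability. Take $\mathcal F=\{a<\Psi<b\}$, where $\frac12<a<b<1$.

The third elementary symmetric function of the probabilities $f_x$ is non-negative, so $2\sum f_x^3\ge3\Psi-1$. Along the flow,
$$\frac{d\Psi}{dt}=4\Big(\sum f_x^3-\Psi^2\Big)\ge2(1-\Psi)(2\Psi-1).$$
Equality holds for two-point laws, which the flow preserves. Integrating to find $L$, we obtain the best constant gain
$$16\pi^2\Big/\log^2\frac{(2b-1)(1-a)}{(2a-1)(1-b)} .$$

**Example 2.** Let $\mathcal F$ be the closed model of densities $f\ge\frac12$ on $[0,1]$ with Lipschitz constant at most one. Let $\Psi=\operatorname{Var}_F\sqrt X$.

In time $t>0$ the flow multiplies $f$ by a constant times $\exp(tx-a_t\sqrt x)$, with $a_t>0$. The result is not Lipschitz at zero. Hence $L=0$, and the U-statistic admits a uniform improvement of larger order than $n^{-2}$.

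**Example 3.** For linear functionals $H_F=0$. For a ratio $\Psi=\int a\,dF/\int w\,dF$, with $a,w\in C$ and $w>0$,
$$H_F=-(\psi_F\otimes\bar w+\bar w\otimes\psi_F)\Big/\int w\,dF .$$
In both cases $q=0$. Thus $G_n\to4\pi^2/L^2$ for a scalar mean, or a ratio of means, in every closed model.

We turn to vector functionals, whose flows need not commute.

**Example 4.** Let $\mathcal X\subset R$ and $\Psi_1=\int x\,dF$. For $2\le i\le k$, let $\Psi_i=\frac12\iint K_i\,dF\,dF$, with arbitrary continuous symmetric kernels.

**Proposition 4.2.** For this functional $q=0$ on $\mathcal P$. Hence (3.1) characterizes the attainable gains in every model, and $G_n\to\inf_\lambda I(\lambda)$ in every closed model.

*Proof.* Modulo constants, $A_1$ is the constant field $x$, and $A_i(u)=\int K_i(\cdot,y)\,dF^u(y)$. Bracketing $A_i$ with $A_1$ a total of $j\ge1$ times gives, at $u=0$,
$$\pm\,\partial_t^j\int K_i(\cdot,y)\,dF^{tx}(y)\Big|_{t=0}=\pm\int K_i(\cdot,y)\,T_j(y)\,dF(y).$$
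Here $T_j$ is a monic polynomial of degree $j$ with $F$-mean zero.

The $T_j$ span a dense subspace of $L_0^2(F)$. So the closed span of the centered brackets contains the range of the operator with kernel $H_F^i$, and $q=0$. The remaining assertions follow from Theorem 3.1. ∎

For Gini's kernel $|x-y|$, this operator is strictly negative definite on $L^2_0(F)$, so the brackets span a dense subspace. If $F$ has infinite support, no finite dimensional smooth family of tilts $F^u$ through $F$ can then be everywhere tangent to both gradients. The bound is exact nevertheless.

For the next result let $\Sigma_F=\int\psi_F\psi_F^T\,dF$, and let $\mathcal Z=\{F:\Sigma_F=0\}$. This set is compact and contains the point masses.

**Proposition 4.3.** Let $\mathcal F=\mathcal P$.

a) If $k=1$, or if $k=2$ and the flows commute, then $\hat\Psi_n$ is second order admissible.

b) For any $k$ there is an attainable $r\ge0$ such that $r(F)>0$ whenever $\Psi(F)$ lies outside the convex hull of $\Psi(\mathcal Z)$.

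*Proof.* a) For $k\le2$ there are compactly supported functions $v_j$, equal to one on the unit ball, with $\int|\nabla v_j|^2\to0$. If $r\ge0$ is attainable, (3.3) forces $r(\Phi_cF)=0$ near $c=0$, for every $F$.

b) Take an open ball, with center $y$ and radius $R$, containing $\Psi(\mathcal Z)$. Put
$$s=(|\Psi-y|^2-R^2)_+,\qquad p=-\varepsilon s^2(\Psi-y).$$
By compactness, $\operatorname{tr}\Sigma_F\ge\kappa>0$ wherever $s>0$. Since $D_i\Psi_j=(\Sigma_F)_{ij}$, for small $\varepsilon>0$ we have
$$\mathcal Lp=2\varepsilon s^2\operatorname{tr}\Sigma_F+8\varepsilon s\,(\Psi-y)^T\Sigma_F(\Psi-y)-\varepsilon^2s^4|\Psi-y|^2\ge\varepsilon\kappa s^2 .$$
So $\varepsilon\kappa s^2$ satisfies (3.1).

The exteriors of countably many such balls cover the complement of the convex hull. If $r_j$ are the corresponding functions, then $r=\sum_j2^{-j}\min(r_j,1)$ satisfies (3.1) and has the required positivity. ∎

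**Example 5.** Let $\mathcal X\subset R$, let $\Psi_1$ be the mean, and let $\Psi_2$ be any non-zero polynomial vanishing at point masses. The variance, Gini's mean difference and the higher cumulants are examples.

Here $\mathcal Z$ consists of the point masses, so $\Psi(\mathcal Z)\subset R\times\{0\}$. By Proposition 4.3 a), each of the two U-statistics is second order admissible on $\mathcal P$, as is every pair of empirical means. By b), the two U-statistics together can be improved at every $F$ with $\Psi_2(F)\ne0$, with no second order loss anywhere.

**Remark 4.1.** The priors $\lambda_\delta$ used in Section 3 have supports that are compact in variation. The necessity argument in Theorem 3.1 c) therefore also applies when continuity and local uniformity refer to the variation distance. In particular, the estimators in Proposition 4.3 a) are $n^{-2}$-rate unimprovable in the sense of Definition 3 of Levit (1990).

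The last example shows that neither openness nor commutation can be omitted when the term $q$ is dropped.

**Example 6.** Let $\mathcal X$ be the three cube roots of unity in $\mathbb C=R^2$, and put $z=E_FX$. At the uniform law $F_0$, both gradients of $z^2$ vanish. The prior concentrated at $F_0$ has zero information, so (3.1) requires $r(F_0)\le0$.

First take $\Psi=\operatorname{Re}z^2$ and $\mathcal F=\{F_0\}$. The constant estimator zero has gain tending to $q(F_0)>0$. Thus equality can occur in (3.2) with $q>0$, and openness cannot be omitted.

Next take $\Psi=z^2$ and the open model $\{|z|<\frac14\}$. We show that a positive constant is attainable. Put $V=nU_n$ and $y=n\Psi(F)=E_FV$. Let $N$ be the gradient of the strictly convex function $\sqrt{1+|w|^2}$. The correction $h_n=-\varepsilon N(V)$ gives
$$\Delta_n\ge2\varepsilon E_FY-\varepsilon^2,\qquad Y=\big(N(V)-N(y)\big)\cdot(V-y)\ge0 .$$
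It suffices to prove $\liminf_n\inf_FE_FY>0$.

Consider any sequence of pairs $(n,F)$ with $n\to\infty$. Put $a=\sqrt n\,z$ and $W=\sqrt n(\bar X-z)$, where $\bar X$ is the sample mean. Since $X_i^2$ is the complex conjugate of $X_i$,
$$V-y=2aW+W^2+O(|\bar X|).$$
Along a subsequence, $W$ converges in law to a non-degenerate normal $W_0$, and one of two cases holds.

* The sequence $a$ converges. Then $Y$ has an almost surely positive limit in law, by strict convexity.
* We have $|a|\to\infty$ and $a/|a|\to\omega$. The matrix $N'(w)$ dominates $(1+|w|^2)^{-1/2}$ times the projection orthogonal to $w$. Integrating from $y$ to $V$ bounds $Y$ below by a variable converging in law to $4(\operatorname{Im}(W_0/\omega))^2$.

In both cases Fatou's lemma gives $\liminf E_FY>0$, as required. Hence (3.1) need not be necessary in an open model when the flows do not commute and $q\ne0$. In that case Theorem 3.1 determines the attainable gains only to within $q$.
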